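# Simultaneous Move Online Outcome Sampling Can Remain Almost Maximally Exploitable

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous Move Online Outcome Sampling (SM-OOS) is a sampling algorithm for two-player zero-sum games, proposed by Bošanský, Lisý, Lanctot, Čermák and Winands. It reduces variance by updating each state as if the game began there, and it was published with a finite-time guarantee of convergence to a Nash equilibrium. We show that this guarantee does not hold at any rate. For every exploration parameter $\varepsilon\in(0,1)$ and every $\delta\in(0,1)$, we construct a game of depth two with utilities in $[0,1]$ in which, with probability at least $1-\delta$, the error is at least $1-\delta$ at all sufficiently late iterations. The number of actions in this game depends on $\varepsilon$ and $\delta$. For $\varepsilon\in[1/2,1)$, two $2\times2$ matrices already suffice for non-convergence with positive probability. We also prove an upper bound on the asymptotic error. For depth two, at most $b$ actions and $\varepsilon\ge1/2$, the worst-case asymptotic error is $\Theta(\min\{1,b(1-\varepsilon)\})$ times the utility range.

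*Keywords:* simultaneous move games, Monte Carlo Tree Search, counterfactual regret minimization, regret matching, lower bounds

## 1. Introduction

When players choose their actions simultaneously, optimal play may require randomization, and a search algorithm can settle on a strategy that an opponent exploits. Convergence guarantees are therefore an important criterion for choosing among sampling algorithms.

Bošanský et al. [1] compare four such algorithms. SM-OOS converges fastest in their offline experiments, and it is the only one for which they state a convergence theorem. Their Theorem 4.6 bounds the number of iterations needed to reach any given accuracy with any given confidence. (We use the numbering of the authors' manuscript.)

That theorem is derived from the guarantee for outcome sampling [2], but the two algorithms make different updates. Outcome sampling divides the update at a state by the updating player's probability of sampling the path to that state. SM-OOS omits this factor. A constant factor would be harmless, because regret matching is invariant under scaling. The omitted factor, however, changes with the player's current strategy. We show that this dependence can sustain a cycle whose length grows geometrically, and we determine how much error it can cause.

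Sections 2 and 3 give the definitions and related work. Section 4 describes SM-OOS and bounds its error from above. Section 5 reduces its long-run behavior to a deterministic system, which Section 6 uses to prove the lower bounds. Section 7 concludes.

### 1.1. Novel Contributions

- For every $\varepsilon,\delta\in(0,1)$, we give a game with three decision states and utilities in $[0,1]$ in which the error eventually stays above $1-\delta$, with probability at least $1-\delta$ (Theorem 6.6). No profile has error above $1$. The error is caused by the strategy at the root, so changing the averaging rule in the subgames cannot remove it. The game has many actions.
- We give a game made of two $2\times2$ matrices in which SM-OOS fails to converge with positive probability for every $\varepsilon\in[1/2,1)$ (Theorem 6.1). This covers the value $0.6$ used in the offline experiments of [1].
- We prove an almost sure upper bound on the asymptotic error (Theorem 4.2). It is tight up to an absolute constant for depth two and $\varepsilon\ge1/2$ (Corollary 6.2).

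In particular, $\varepsilon=1$ is the only value in $(0,1]$ for which SM-OOS converges in all games.

## 2. Simultaneous Move Games

A game is a finite tree with root $s_0$. At each decision state $s$, players 1 and 2 simultaneously choose actions from $\mathcal A_1(s)$ (rows) and $\mathcal A_2(s)$ (columns). The joint action determines the next state, which both players observe. A leaf $\ell$ has utilities $u_1(\ell)=-u_2(\ell)$. We consider games without chance nodes.

The *depth* $D$ is the largest number of decision states on a path. We write $b$ for a bound on the number of actions of a player in a state, and $\Delta=\max u_1-\min u_1$.

A strategy $\sigma_i$ assigns a distribution $\sigma_i(s)$ to every decision state. For a profile $\sigma$, let $\pi_i^\sigma(s)$ be the product of player $i$'s probabilities on the path to $s$. Let $u_i^\sigma(s)$ be the expected utility from $s$, and let $u_i^\sigma(s,a)$ be the same quantity when $i$ first plays $a$. As in [1],

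$$\operatorname{error}(\sigma)=\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)-\min_{\sigma_2'}u_1(\sigma_1,\sigma_2')\in[0,\Delta].$$

The error is zero exactly at Nash equilibria. Telescoping along a play gives the standard identity

$$u_i(\sigma_i^*,\sigma_{-i})-u_i(\sigma)=\sum_s\pi_i^{\sigma^*}(s)\,\pi_{-i}^\sigma(s)\sum_a\big(\sigma_i^*(s,a)-\sigma_i(s,a)\big)u_i^\sigma(s,a).\tag{1}$$

## 3. Related Work

### 3.1. Iterative Learning Algorithms

Counterfactual regret minimization [3] runs regret matching [4] at every decision point, and outcome sampling [2] estimates its updates from single plays. The general Online Outcome Sampling algorithm [5] keeps the importance weight of the path to a state, and our examples do not apply to it. ESCHER [6] removes that weight but requires a fixed sampling policy. Our results show that removing it from outcome sampling is unsafe when the sampling policy follows the current strategy.

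Our method goes back to Shapley [7], whose general-sum game makes fictitious play cycle with geometrically growing periods. We pass from a random process to a differential inclusion in the manner of stochastic approximation [8], and we prove the statement that we need. In a single-agent setting, Oliviers and Vinnicombe [9] make Monte Carlo control cycle by letting the distribution of starting states and actions depend on the current policy.

### 3.2. Approximative Sampling Algorithms

Shafiei et al. [10] show that UCT can miss the equilibrium of a matrix game. The closest earlier result is by Kovařík and Lisý [11]. They design a Hannan consistent selection policy that makes simultaneous move Monte Carlo Tree Search fail, and they identify the cause: a subgame and its parent may weight the same utilities differently over time. We use this insight. Their example depends on a specially designed learner, and their experiments suggest that the common learners avoid the problem. Here the learner is ordinary regret matching, started from zero, and only the game is ours to choose.

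## 4. Online Outcome Sampling

### 4.1. The Algorithm

SM-OOS [1, Algorithm 6] stores a regret vector $R_i(s)$ and a strategy sum $S_i(s)$, both initially zero. The current strategy $\sigma_i(s)$ is proportional to the positive part $R_i(s)^+$, and is uniform if $R_i(s)^+=0$. For $\varepsilon\in(0,1]$, the sampling strategy is

$$\sigma_i'(s,a)=(1-\varepsilon)\sigma_i(s,a)+\varepsilon/|\mathcal A_i(s)|.$$

An iteration for player $i$ samples a leaf $\ell$ using $(\sigma'_i,\sigma_{-i})$. At each state $s$ on the path, where $i$ chose $a$, it does the following.

1. Set $W$ to $u_i(\ell)$ times the product of the ratios $\sigma_i/\sigma_i'$ over the actions of $i$ sampled strictly below $s$.
2. Let $v$ be the vector with entry $W/\sigma_i'(s,a)$ at $a$ and zeros elsewhere.
3. Add $v-\langle\sigma_i(s),v\rangle\mathbf 1$ to $R_i(s)$, and add $\sigma_{-i}(s)$ to $S_{-i}(s)$.

A *round* is an iteration for player 1 followed by one for player 2. The output $\bar\sigma^t$ after $t$ rounds is obtained by normalizing the strategy sums, with the uniform distribution where a sum is zero.

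The stored tree initially contains only the root. Each iteration adds and updates the first missing state on its path. States below that one play uniformly, as their zero regrets prescribe, and are not updated. Thus only boundedly many updates are ever skipped, and none are skipped at depth two.

We call a pair $(i,s)$ a *learner*. Its *score vector* $G_i(s)$ is the sum of its vectors $v$, so differences of scores equal differences of regrets. An action with maximal score is a *leader*.

Let $\rho_i(s)$ be the product of the probabilities $\sigma_i'$ on the path to $s$. Apart from skipped updates, the conditional expected changes, or *drifts*, in an iteration for $i$ are

$$G_i(s,a):\ \ \rho_i(s)\pi_{-i}^\sigma(s)\,u_i^\sigma(s,a),\qquad S_{-i}(s):\ \ \rho_i(s)\pi_{-i}^\sigma(s)\,\sigma_{-i}(s).\tag{2}$$

Outcome sampling cancels the factor $\rho_i(s)$, whereas SM-OOS does not. The proof of [1, Theorem 4.6] treats the two updates as identical.

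The *noise* of a quantity is its total change minus the sum of its drifts. Suppose that its increments are bounded by $B$. By the Azuma–Hoeffding inequality and a union bound, there is $L=L(B,\delta)$ such that

$$\Pr\big[\,|\text{noise in the first }t\text{ rounds}|\le Lt^{2/3}\text{ for all }t\,\big]\ge1-\delta.\tag{3}$$

The same holds conditionally on any finite history, counting from its end. In particular, the noise is almost surely $o(t)$.

### 4.2. Theoretical Properties

Parts (a)–(c) of the following lemma are standard facts about regret matching.

**Lemma 4.1.** *Consider a learner whose regret increments have Euclidean norm at most $B$. After $m$ updates:*

*(a) $\|R^+\|\le B\sqrt m$, and $\|R^+\|$ has never decreased;*

*(b) $R^+=0$ only if $R=0$;*

*(c) an action whose score trails a leader by more than $B\sqrt m$ has probability zero under $\sigma$;*

*(d) along any fixed run, the sum of the norms of the successive changes of $\sigma$ is $o(m)$.*

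**Proof** Every increment $r$ is orthogonal to $\sigma$, and hence to $R^+$. Therefore

$$\|(R+r)^+\|^2\le\|R^++r\|^2=\|R^+\|^2+\|r\|^2,\qquad\langle R^+,(R+r)^+\rangle\ge\|R^+\|^2.$$

This gives (a). The first nonzero increment is orthogonal to the uniform distribution, so it has a positive entry. Together with (a), this gives (b). An action as in (c) has negative regret, so (b) implies (c).

For (d), suppose that $R^+\neq0$, and let $\phi$ be the angle between $R^+$ and $(R+r)^+$. The second inequality gives

$$\phi^2/2\le-\log\cos\phi\le\log\|(R+r)^+\|-\log\|R^+\|.$$

The squared angles thus sum to $O(\log m)$, and the angles sum to $O(\sqrt{m\log m})$. Finally, $\sigma$ is a Lipschitz function of $R^+/\|R^+\|$. □

We will also use the following observation. If all utilities of a player are nonnegative, then an action with score zero has nonpositive regret. It therefore has probability zero once $R^+\ne0$.

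**Theorem 4.2.** *Let $\varepsilon\in(0,1]$ and $\chi=1-\big(1+b(1-\varepsilon)/\varepsilon\big)^{-(D-1)}$. Almost surely,*

$$\limsup_{t\to\infty}\operatorname{error}(\bar\sigma^t)\le4(D-1)\chi\Delta.$$

**Proof** Let $\sigma^t$ be the profile at the start of round $t$. Alternating updates require care [12], because player 2 updates against a slightly different profile. By Lemma 4.1(d), using $\sigma^t$ for both players changes each sum of drifts over $T$ rounds by only $o(T)$.

Let $\omega_i^t(s)$ be $\rho_i^t(s)$ divided by its largest possible value. Then $\omega_i^t(s)\in[1-\chi,1]$, and $\omega_i^t(s_0)=1$. By (2), (3) and Lemma 4.1(a),

$$\sum_{t\le T}\omega_i^t(s)\pi_{-i}^t(s)\big(u_i^t(s,a)-u_i^t(s)\big)\le o(T).$$

Removing the weights $\omega$ increases the left side by at most $\chi\Delta\sum_t\pi_{-i}^t(s)$, and leaves it unchanged at the root. A play contains at most $D-1$ other decision states. By (1), each player's regret against any fixed strategy is therefore at most $(D-1)\chi\Delta T+o(T)$.

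Let $\hat\sigma_i(s)$ be the normalization of $\hat S_i(s)=\sum_t\pi_i^t(s)\sigma_i^t(s)$. The reach probabilities $\hat\pi_i$ of this strategy are the time averages of $\pi_i^t$. Adding the two regret bounds gives

$$\operatorname{error}(\hat\sigma)\le2(D-1)\chi\Delta+o(1).$$

By (2) and (3), a constant multiple of $S_i(s)$ lies coordinatewise between $(1-\chi)\hat S_i(s)-o(T)$ and $\hat S_i(s)+o(T)$. The entries of $\hat S_i(s)$ sum to $T\hat\pi_i(s)$, so

$$\hat\pi_i(s)\,\bar\sigma_i^T(s)\ge(1-\chi)\,\hat\pi_i(s)\,\hat\sigma_i(s)-o(1).$$

Thus $\hat\pi_i(s)$ times the total variation distance between the two strategies at $s$ is at most $\chi\hat\pi_i(s)+o(1)$. At the root it is $o(1)$. By (1), replacing $\hat\sigma_i$ with $\bar\sigma_i^T$ costs player $i$ at most $(D-1)\chi\Delta+o(1)$ against any opponent. Adding this cost for both players proves the theorem. □

The bound is zero for $\varepsilon=1$. If both updates in step 3 are divided by $\rho_i(s)$, the same proof applies with $\omega\equiv1$ and gives convergence for every $\varepsilon\in(0,1]$. These two cases agree with [6] and [2], respectively.

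## 5. Limit Dynamics in Two-Stage Games

Both of our games have a root with $K\ge2$ rows and two columns. The joint action $(1,1)$ leads to a state $s_1$, which is a matrix game $A$. The other entries of the first two rows have utilities $u_{12},u_{21},u_{22}$ for player 1. The remaining $K-2$ *padding rows* pay $0$. All utilities of player 1 are nonnegative, so the padding rows have probability zero once $R_1(s_0)\neq0$. Define

$$\kappa_1=1+K(1-\varepsilon)/\varepsilon,\qquad\kappa_2=1+2(1-\varepsilon)/\varepsilon.$$

We describe a run by its *configuration* $z=(\tau,X,Y,P,Q,F)$, where $\tau$ is the number of rounds and

$$X=G_1(s_0,1)-G_1(s_0,2),\qquad Y=G_2(s_0,1)-G_2(s_0,2),$$

$$P=\tfrac K\varepsilon G_1(s_1),\qquad Q=\tfrac2\varepsilon G_2(s_1),\qquad F=S_2(s_0,2).$$

Note that $F/\tau$ is the probability of column 2 at the root in the output.

Let $x$ and $y$ be the current probabilities of row 1 and column 1 at the root. Let $p,q$ be the current strategies at $s_1$, and put $u=p^\top Aq$. When the padding rows have probability zero, the drifts (2) become

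$$\begin{aligned}\dot X&=y(u-u_{21})+(1-y)(u_{12}-u_{22}),&\dot P&=y\big(1+(\kappa_1-1)x\big)Aq,&\dot F&=1-y,\\ \dot Y&=x(u_{12}-u)+(1-x)(u_{22}-u_{21}),&\dot Q&=-x\big(1+(\kappa_2-1)y\big)A^\top p.\end{aligned}\tag{4}$$

Hence player $i$ learns at $s_1$ faster, by the factor $\kappa_i$, when its own root strategy leads there. A preference acquired at the fast rate may have to be unlearned at the slow rate. Both examples exploit this asymmetry.

**Definition 5.1 (Limit Path).** *A limit path is a Lipschitz curve of configurations, parametrized by $\tau$, with the following property at almost every time. The derivative of $(X,P,F)$ is a convex combination of the values of (4) at pure profiles of current leaders, and so is the derivative of $(Y,Q)$.*

A learner's velocity in (4) does not depend on its own action. If a learner is tied between two actions, and the other learners' leaders force a nonzero velocity for the difference, then the path crosses the tie immediately. All switches below are of this kind, apart from one that we treat separately. We can therefore compute the limit paths phase by phase.

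**Definition 5.2 (Trap).** *Let $\mathcal K$ be a closed cone of configurations, not necessarily convex. A closed set $Z$ of configurations with $\tau=1$ feeds $\mathcal K$ if, for some $H$, every limit path on $[1,H]$ starting in $Z$ meets the interior of $\mathcal K$ at a time in $(1,H)$. The cone is a trap if its own slice $\tau=1$ feeds it.*

We call a run *$L$-regular from round $t_0$* if the following conditions hold for all $t'\ge t\ge t_0$.

- The configuration changes by at most $L$ in each iteration of the run.
- In round $t$, the padding rows and all actions that trail a leader by more than $L\sqrt t$ in $z$ have probability zero.
- The difference between $z(t')-z(t)$ and the corresponding sum of the drifts (4) has norm at most $L(t')^{2/3}$.

Lemma 4.1(c) and inequality (3) supply these conditions for SM-OOS.

**Lemma 5.3.** *Suppose that $Z$ feeds a trap $\mathcal K$. For every $L$ there are $T^*$ and $\gamma>0$, depending only on $L$, $Z$, $\mathcal K$ and the system (4), with the following property. If a run is $L$-regular from $t_0\ge T^*$ and $z(t_0)/t_0$ is within distance $\gamma$ of $Z$, then every accumulation point of $z(t)/t$ is a positive multiple of a point on a limit path starting in $\mathcal K$.*

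**Proof** Take any sequence of runs that are $L$-regular from rounds $t_k\to\infty$. Interpolate linearly and consider the curves $\theta\mapsto z(t_k\theta)/t_k$ on $[1,H]$. They are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly.

The limit is a limit path. Indeed, an action that is not a leader at time $\theta$ trails by a positive margin near $\theta$. In the original runs this margin has order $t_k$, so the action has probability zero. The drifts are multilinear in the strategies, and thus lie in the convex hulls of Definition 5.1 for time $\theta$. The rescaled noise vanishes. Hence the difference quotients of the limit near $\theta$ lie in these hulls, and so does its derivative when it exists.

It follows that, for large $T^*$ and small $\gamma$, a run as in the statement is in $\mathcal K$ at some round in $(t_0,Ht_0]$. Otherwise, counterexamples with $t_0\to\infty$ and $\gamma\to0$ would yield a limit path from $Z$ that avoids the interior of $\mathcal K$ on $(1,H)$.

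The same argument applies to the slice of $\mathcal K$, with its own constant $H'$. After enlarging $T^*$, we obtain rounds $t_1<t_2<\cdots$ with $z(t_m)\in\mathcal K$ and $t_{m+1}\le H't_m$. Given any sequence of rounds $t\to\infty$, rescale the run by the last $t_m\le t$ and pass to a convergent subsequence. The limit path starts in $\mathcal K$, which proves the claim. □

## 6. Lower Bounds

### 6.1. A Game with Two Small Matrices

The first two rows of the root and the matrix at $s_1$ are

$$\begin{pmatrix}s_1&2\\1&3\end{pmatrix},\qquad A=\begin{pmatrix}9&1\\1&9\end{pmatrix}.$$

For $K=2$ this is the whole game. Its value is $13/5$. In equilibrium, $x=2/5$, $y=1/5$, and both players mix uniformly at $s_1$.

**Theorem 6.1.** *Let $\varepsilon\in[1/2,1)$ and $2\le K\le2\varepsilon/(1-\varepsilon)$. In this game, with positive probability,*

$$\liminf_{t\to\infty}\operatorname{error}(\bar\sigma^t)\ge\frac{K(1-\varepsilon)}{2000\,\varepsilon}.$$

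**Proof** The assumptions give $1<\kappa_2\le\kappa_1\le3$. Put $g=|P_1-P_2|/8$ and $h=|Q_1-Q_2|/8$.

*The cycle.* Start a limit path with $X=0$, $Y=7w>0$ and $g,h>0$, and with matching leaders at $s_1$, so that $u=9$. Put $e=h-\kappa_2w$ and assume $w<e<8w$. By (4), the path passes through the following phases. Durations are expressed in the initial values.

| Root action | $u$ | $\dot X$ | $\dot Y$ | $\dot g$ | $\dot h$ | Duration | Ends when |
|---|---|---|---|---|---|---|---|
| $(1,1)$ | 9 | $8$ | $-7$ | $\kappa_1$ | $-\kappa_2$ | $w$ | $Y=0$ |
| $(1,2)$ | 9 | $-1$ | $-7$ | $0$ | $-1$ | $e$ | $h=0$ |
| $(1,2)$ | 1 | $-1$ | $1$ | $0$ | $1$ | $8w-e$ | $X=0$ |
| $(2,2)$ | 1 | $-1$ | $2$ | $0$ | $0$ | $4(e-w)$ | $Y=0$ |
| $(2,1)$ | 1 | $0$ | $2$ | $-1$ | $0$ | $g+\kappa_1w$ | $g=0$ |
| $(2,1)$ | 9 | $8$ | $2$ | $1$ | $0$ | $(e-w)/2$ | $X=0$ |

Both leaders at $s_1$ have changed, so they match again. With $\nu=(2\kappa_1-\kappa_2-1)/7$, the new values satisfy

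$$w'=\nu w+\tfrac17(2g+h),\qquad2g'+h'=7w,\qquad h'=(8+\kappa_2)w-h.$$

The return map on $(w,g,h,\tau)$ is therefore linear with eigenvalues $\lambda,-1/\lambda,-1,1$, where $\lambda>1$ solves $\lambda-1/\lambda=\nu$. Since $(\kappa_1-1)/7\le\nu\le4/7$,

$$1+(\kappa_1-1)/14\le\lambda<4/3.$$

*The trap.* Normalize the eigenvector for $\lambda$ by $w=1$. It has

$$e=\frac{8-\kappa_2\lambda}{\lambda+1}\in\Big(\frac{12}7,\frac72\Big),\qquad g=\frac{e-1}{2\lambda}>0,$$

so it satisfies the assumptions of the cycle strictly. Its cycle has length $9+4(e-1)+7\lambda/2<24$, and hence ends at a time below $24\lambda/(\lambda-1)\le448/(\kappa_1-1)$. The table shows that $g+h\ge1$ throughout this cycle.

In an eigenbasis, let $\Gamma$ be the cone in which the absolute values of the other three coordinates sum to at most a small multiple of the coordinate for $\lambda$. The return map sends $\Gamma\setminus\{0\}$ into the interior of $\Gamma$. Let $\mathcal K$ consist of the configurations reached from $\Gamma$ during the first half of the first phase. Here either pair of matching leaders is allowed, and $F$, $P_1+P_2$ and $Q_1+Q_2$ are unrestricted. If $\Gamma$ is narrow enough, then $\mathcal K$ is a trap, and every limit path from $\mathcal K$ satisfies at all times

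$$(g+h)/\tau\ge(\kappa_1-1)/500.\tag{5}$$

*Entering the trap.* We prescribe a finite history of positive probability. Consider the four gaps $X$, $Y$, $P_1-P_2$ and $Q_1-Q_2$. In every prescribed iteration, the non-updating player samples action 1 wherever it moves.

At first, let player 1 sample action 1 at both states in its own iterations. Let player 2 alternate between column 2 at the root, and column 1 followed by action 2 at $s_1$. Its first iteration makes $Y=4$. Its second lowers $Y$ by at most $2$ and makes its strategy at $s_1$ pure, after which $Y$ never decreases. Action 1 is always a leader of all four learners, so these samples have positive probability. All four gaps grow linearly. By Lemma 4.1, all four strategies become pure, and the regrets of the second actions tend to $-\infty$.

While the strategies are pure, the regrets of the first actions do not change. Each updating player can sample action 1 twice, action 1 and then action 2, or action 2 at the root. For player 1, these choices change $(X,P_1-P_2)$ by fixed vectors with signs $(+,+)$, $(0,-)$ and $(-,0)$. For player 2, they change $(Y,Q_1-Q_2)$ by fixed vectors with signs $(-,-)$, $(0,+)$ and $(+,0)$. Each triple contains the origin in the interior of its convex hull.

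Let $\xi$ be the vector of the four gaps halfway through the first phase of the eigenvector's cycle, with leaders 1. Its entries are positive. For a small fixed $\alpha>0$, we can choose the samples so that the total change of the gaps after $t$ further rounds stays within a constant of $\alpha t\xi$. If the initial stage was long enough, the strategies remain pure.

Thus, for arbitrarily large $t_0$, a history of positive probability puts $z(t_0)/t_0$ arbitrarily close to the set $Z$ of configurations with $\tau=1$ and gaps $\alpha\xi$. This set feeds $\mathcal K$, because its gaps follow the eigenvector's cycle and the offset in $\tau$ stays constant while the cycles grow. By (3), the continuation is $L$-regular with conditional probability at least $1/2$, for an $L$ independent of $t_0$. Lemma 5.3 and (5) give $\liminf(g+h)/t\ge(\kappa_1-1)/500$ with positive probability.

*The error.* Write $\bar x,\bar y,\bar p,\bar q$ for the output. By (2) and (3), almost surely $G_1(s_1)=AS_2(s_1)+o(t)$, and the entries of $S_2(s_1)$ sum to at most $(\varepsilon/K)\kappa_1\bar yt+o(t)$. This gives the first of the following inequalities, and the second is symmetric:

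$$\bar y\,|\bar q_1-\bar q_2|\ge\frac g{\kappa_1t}-o(1),\qquad\bar x\,|\bar p_1-\bar p_2|\ge\frac h{\kappa_2t}-o(1).$$

Let each player respond to the output with its equilibrium strategy at the root and a best response at $s_1$. Then

$$\operatorname{error}(\bar\sigma^t)\ge\tfrac85\bar y|\bar q_1-\bar q_2|+\tfrac45\bar x|\bar p_1-\bar p_2|\ge\frac{4(g+h)}{15t}-o(1).$$

The lower limit is at least $(\kappa_1-1)/1875$, which proves the theorem. □

**Corollary 6.2.** *Let $E(\varepsilon,b)$ be the least number such that $\limsup_t\operatorname{error}(\bar\sigma^t)\le E(\varepsilon,b)\Delta$ almost surely in every game of depth two with at most $b$ actions per player in each state. For $b\ge2$ and $\varepsilon\in[1/2,1]$,*

$$E(\varepsilon,b)=\Theta\big(\min\{1,b(1-\varepsilon)\}\big),$$

*with absolute constants.*

**Proof** Theorem 4.2 gives the upper bound. For $\varepsilon<1$, apply Theorem 6.1 with $K=\min\{b,\lfloor2\varepsilon/(1-\varepsilon)\rfloor\}$. Then $K(1-\varepsilon)/\varepsilon\ge\min\{1,b(1-\varepsilon)\}$ and $\Delta\le9$. □

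### 6.2. A Game with Almost Maximal Error

We now make the slow unlearning phase occupy almost the whole run. We also add a mechanism that leads the algorithm into the cycle with high probability.

Fix $\varepsilon,\delta\in(0,1)$ and set

$$\beta=\delta/13,\qquad n=\lceil1/\beta\rceil,\qquad\mu=\frac{1-\beta}{\kappa_2+\beta}.$$

We will choose large integers $K$, $N$ and $M$, in this order. Define $\eta$ and $\zeta$ by

$$\beta\kappa_1=\mu/\eta^3,\qquad\zeta=(\kappa_2+\beta)\eta/2.$$

Taking $K$ large makes $\eta$ small. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\delta$.

The game has three decision states.

- The root has $K-2$ padding rows. Its first two rows are
$$\begin{pmatrix}s_1&\eta^2\\ \eta&s_2\end{pmatrix}.$$
- At $s_1$, the columns are indexed by $\mathbb Z_n$. There are $n$ *cyclic rows*, also indexed by $\mathbb Z_n$, with $A_{j,j}=0$, $A_{j+1,j}=1$, and all other entries $1-\beta$. There are also $N$ identical *start rows*, which pay $1/2-\zeta$ in column $0$ and $1/2$ elsewhere.
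- At $s_2$, player 2 has one action and player 1 has $M$ actions. One of them pays $\eta+\eta^2$, and the others pay $0$.

The state $s_2$ is a timer. Its regrets remain zero until player 1 samples the paying action in one of its own iterations. We say that the timer then *fires*. From that moment the strategy at $s_2$ is pure forever, so (4) holds with $u_{22}=\eta+\eta^2$. In particular,

$$\dot X=y(u-\eta)-(1-y)\eta,\qquad\dot Y=\eta^2-xu.$$

Limit paths below refer to this system.

Let $\mathcal K_0$ be the cone of configurations for which some $j\in\mathbb Z_n$ satisfies the following conditions, where $g_k=P_{j+1}-P_k$ and $h_k=Q_j-Q_k$.

1. $0\le X\le\eta Y$.
2. $g_k\ge0$ for all rows $k\ne j+1$, and $g_k\le\eta^{-5/2}Y$ for the cyclic rows.
3. $(\kappa_2+\beta/2)Y\le h_k\le2\kappa_2Y$ for all $k\ne j$, and $h_{j+1}\le(\kappa_2+2\beta)Y$.

**Lemma 6.3.** *If $\eta$ is small enough, a limit path starting in $\mathcal K_0$ with $Y=1$ reaches the interior of $\mathcal K_0$ with*

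$$Y'=(1+O(\sqrt\eta))\,\mu/\eta.$$

*This takes time $(1+O(\eta))Y'/\eta^2$, during which $F$ increases by at most $3\beta/\eta^2$.*

**Proof** Shift the indices so that $j=0$. Of the start rows we use only that their entries are at most $1/2$. Below, $g_k$ and $h_k$ denote the initial gaps.

*Root action $(1,1)$.* The leaders at $s_1$ are row 1 and column 0, so $u=1$. The coordinate $Y$ reaches zero after time $t_1=1/(1-\eta^2)$, when $X=1+O(\eta)$.

At $s_1$, row 1 gains exactly $\beta\kappa_1t_1$ on row 2, at least this much on every other cyclic row, and at least $\kappa_1t_1/2$ on the start rows. The lead of column 0 over column 1 falls to

$$e=h_1-\kappa_2t_1\in[\beta/2-O(\eta^2),\,2\beta].$$

Its leads over the other columns fall only $\beta$ times as fast. Since $h_k>\beta h_1$, none of those columns catches up before column 1 does, in this phase or the next.

*Root action $(1,2)$.* Now $\dot X=-\eta$ and $P$ is constant. After time $e$, column 1 becomes the leader at $s_1$, and $u$ drops to $0$. At that moment $Y=-(1-\eta^2)e$. The coordinate $X$ reaches zero after a total time $t_2=1/\eta+O(1)$. Until then $Y$ rises by only $O(\eta)$, so it stays negative and ends at $-e+O(\eta)$. At the end of the phase,

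$$Q_1-Q_0=1/\eta+O(1),\qquad Q_1-Q_k=(1-\beta)/\eta+O(1)\quad(k\ne0,1).\tag{6}$$

The vector $Q$ is constant during the next two phases.

*Root action $(2,2)$.* The vector $P$ is constant too. The coordinate $Y$ returns to zero after time $t_3=(e+O(\eta))/\eta^2$, and $X$ falls to $-\eta t_3$.

*Root action $(2,1)$.* Throughout this phase, $\dot Y=\eta^2$ and $\dot P_k=A_{k,1}$. Initially row 1 still leads at $s_1$, so $u=0$ and $\dot X=-\eta$. Row 2 catches up after time

$$t_4=g_2+\beta\kappa_1t_1=(1+O(\sqrt\eta))\,\mu/\eta^3.$$

No other row catches up earlier. The other cyclic rows still trail by at least $\beta\kappa_1t_1-(1-\beta)t_4>0$, and the start rows by at least $(\kappa_1t_1-t_4)/2>0$.

Row 2 then becomes the unique leader, and $u=1$. The coordinate $X$ climbs from $-\eta(t_3+t_4)$ to zero in time $t_5=O(\eta^{-2})$. At this point

$$Y'=\eta^2(t_4+t_5)=(1+O(\sqrt\eta))\,\mu/\eta.$$

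We check the conditions for $j=1$. All leads of row 2 are positive, and those over cyclic rows are $O(\eta^{-3})=O(\eta^{-2})Y'$. Hence condition 2 holds strictly. By (6) and the definition of $\mu$,

$$\frac{Q_1-Q_k}{Y'}=\kappa_2+\beta+O(\sqrt\eta)\quad(k\ne0,1),\qquad\frac{Q_1-Q_0}{Y'}=\frac{\kappa_2+\beta}{1-\beta}+O(\sqrt\eta).$$

Hence condition 3 holds strictly. An arbitrarily short time later, condition 1 holds strictly too.

The total duration is $Y'/\eta^2+O(\eta^{-2})$, as claimed. The increase of $F$ is $t_2+t_3\le3\beta/\eta^2$. □

Now define

$$\mathcal K=\mathcal K_0\cap\{Y/2\le\eta^2\tau\le2Y,\ \ \eta^2F\le\beta Y\}.$$

Let $Z$ be the set of configurations with

$$\tau=1,\quad X=0,\quad P=0,\quad0\le F\le1,\quad|Y+\tfrac12|\le2\zeta,\quad|Q_0-Q_k-\zeta|\le2\eta^3\ \ (k\ne0).$$

**Lemma 6.4.** *If $\eta$ is small enough, then $\mathcal K$ is a trap, $Z$ feeds $\mathcal K$, and $F/\tau\le8\beta$ along every limit path starting in $\mathcal K$ with $\tau>0$.*

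**Proof** By Lemma 6.3, a cycle changes the ratios $a=\eta^2\tau/Y$ and $f=\eta^2F/Y$ to

$$a'=\frac Y{Y'}\,a+1+O(\eta),\qquad f'\le\frac Y{Y'}\,(f+3\beta),\qquad\text{where }\frac Y{Y'}=O(\eta).\tag{7}$$

Thus $\mathcal K$ is a trap. During a cycle that starts in $\mathcal K$ with $Y=1$, we have $F\le4\beta/\eta^2$ and $\tau\ge1/(2\eta^2)$. This gives $F/\tau\le8\beta$.

A path from $Z$ begins with root action $(2,2)$. This phase lasts for time $(1+O(\eta))/(2\eta^2)$ and ends with $Y=0$ and $X=-(1+O(\eta))/(2\eta)$. All rows at $s_1$ are still tied, but this does not affect $\dot Y=\eta^2$. The root action therefore becomes $(2,1)$. Then $\dot P_k=A_{k,0}$, so row 1 immediately becomes the unique leader at $s_1$, and $u=1$.

The coordinate $X$ returns to zero after time $t'=(1+O(\eta))/(2\eta)$, when $Y=\eta^2t'=(1+O(\eta))\eta/2$. The leads of row 1 are positive and at most $t'=\eta^{-2}Y$. The leads of column 0 are

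$$\zeta+O(\eta^3)=(\kappa_2+\beta+O(\eta))Y.$$

The path is thus in $\mathcal K_0$. By (7), it reaches the interior of $\mathcal K$ after a bounded number of cycles. □

Fix $K$ so that these lemmas hold, $\eta<\beta$, and $\zeta<1/100$.

**Lemma 6.5.** *For suitable $N$ and $M$, with probability at least $1-\delta$ the run of SM-OOS satisfies the hypotheses of Lemma 5.3 for $Z$ and $\mathcal K$ at some round $t_0$.*

**Proof** Let $T$ be the round in which the timer fires. We exclude four events, each of probability at most $\delta/4$.

Since $\sigma_i/\sigma_i'\le1/(1-\varepsilon)$, the increments at the root are bounded independently of $N$ and $M$. We first exclude the failure of (3) for $X$ or $Y$, with a constant independent of $N$ and $M$.

Call the run *quiet* as long as the timer has not fired and player 1 has not sampled a cyclic row in one of its own iterations. While the run is quiet, the cyclic rows have score zero. Their total probability is therefore at most $n/N$ under both $\sigma_1$ and $\sigma_1'$. We require $N\ge n/\eta^3$ and $M\ge4/\eta$. Then $u\ge1/3$, the expected utility at $s_2$ is at most $\eta^2/2$, and the drift of $X$ is at least $\eta^2/2$.

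By Lemma 4.1(c), a quiet run has $x=1$ after a bounded number of rounds. The drift of $Y$ is then at most $\eta^2-1/3$. Hence there is $T_0$, independent of $N$ and $M$, such that a quiet run has $(x,y)=(1,0)$ from round $T_0$ onward.

Choose $N$ so that also $T_0n/N\le\delta/4$. We next exclude the event that player 1 samples a cyclic row in one of its own iterations during the first $T_0$ rounds.

With $N$ fixed, all increments of $z$ are bounded independently of $M$. The third excluded event is the failure of (3) for $z$. On its complement, the run is $L$-regular after the timer fires, for some $L$ independent of $M$. Let $T^*$ and $\gamma$ be given by Lemma 5.3. They do not depend on $M$.

Take a large $T_1\ge\max\{T_0,T^*\}$, and then $M\ge4T_1/\delta$. The last excluded event is $T\le T_1$, which has probability at most $T_1/M$.

When $y=0$, the iterations for player 1 do not visit $s_1$. On the remaining event, the run therefore stays quiet until round $T$, and player 1's strategy at $s_1$ is frozen at some $p^\circ$ after round $T_0$. Each of these rounds fires the timer with probability at least $\varepsilon/(KM)$, so $T$ is almost surely finite on this event.

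Put $t_0=\lfloor(1+\eta)T\rfloor$. Below, $o(T)$ denotes terms whose ratio to $T$ can be made uniformly small by enlarging $T_1$ and $M$. We have $X(T)=\eta^2T+o(T)$ and $Y(T)\le-T/4$. The drift of $Y$ is at most $\eta^2$, so $y=0$ until round $t_0$, and $p^\circ$ stays frozen. Consequently,

$$X(t)=\eta(t_0-t)+o(T)\qquad(T\le t\le t_0).$$

Thus $(x,y)=(1,0)$ in all but $o(T)$ of the first $t_0$ rounds. At round $t_0$ we obtain

$$X=o(T),\qquad P=o(T),\qquad Q=-t_0A^\top p^\circ+o(T).$$

The strategy $p^\circ$ gives probability at least $1-\eta^3$ to the start rows. Hence $(A^\top p^\circ)_k-(A^\top p^\circ)_0$ is within $2\eta^3$ of $\zeta$ for $k\ne0$. Likewise, the drift $\eta^2-u$ of $Y$ is within $2\zeta$ of $-1/2$, whatever player 2 does at $s_1$. For large $T_1$ and $M$, the point $z(t_0)/t_0$ is therefore within distance $\gamma$ of $Z$. □

**Theorem 6.6.** *For all $\varepsilon,\delta\in(0,1)$, there is a game of depth two, with three decision states and utilities in $[0,1]$, in which SM-OOS with exploration $\varepsilon$ satisfies*

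$$\Pr\big[\operatorname{error}(\bar\sigma^t)\ge1-\delta\text{ for all sufficiently large }t\big]\ge1-\delta.$$

*The bound remains true if the output is changed arbitrarily, except for the strategy of player 2 at the root.*

**Proof** By Lemmas 5.3, 6.4 and 6.5, with probability at least $1-\delta$ we have $\limsup F(t)/t\le8\beta$. The output of player 2 then chooses column 1 at the root with probability at least $1-8\beta-o(1)$.

Player 1 can respond with row 1 at the root and a uniformly random cyclic row at $s_1$. Against every column at $s_1$, this earns

$$\frac{1+(n-2)(1-\beta)}n\ge1-2\beta.$$

On the other hand, column 2 at the root holds every strategy of player 1 to at most $\eta+\eta^2\le2\beta$. Therefore

$$\operatorname{error}(\bar\sigma^t)\ge(1-8\beta)(1-2\beta)-2\beta-o(1)\ge1-12\beta-o(1).$$

Since $\delta=13\beta$, the theorem follows. The argument used no part of the output other than the root strategy of player 2. □

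## 7. Conclusion and Future Research

The convergence theorem for SM-OOS in [1] cannot be repaired by weakening its rate. For every exploration parameter in $(0,1)$, there is a game of depth two in which the algorithm, with high probability, ends up almost as exploitable as the utility range allows. Convergence returns with uniform exploration or with the omitted importance weight. For depth two and $\varepsilon\ge1/2$, we have determined the worst-case cost of omitting that weight up to a constant factor.

These results concern long runs on constructed games, and they do not contradict the experiments in [1]. Two questions remain open. We do not know whether the game of Section 6.1 defeats SM-OOS almost surely. We also do not know whether the dependence on the depth in Theorem 4.2 is tight, or whether the error can approach the full utility range in deep games with only two actions per state.
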